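\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\done}{\hfill$\Box$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Wilks' Theorems for Gini Correlations,\\ with a Correction to the Equality Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair of random variables has two Gini correlations, which need not agree. Sang, Dang and Zhao stated chi-square limits for three jackknife empirical likelihood (JEL) ratios: for one Gini correlation, for the difference of the two, and for the differences between two independent samples. We obtain the limits of all three ratios from one short, self-contained argument. The ratio is placed between two explicit products, so no convex hull lemma is needed and no Lagrange multiplier is solved for, bounded or expanded. The first and third theorems are proved at full strength. The second is false as stated: for independent uniform variables its statistic tends to zero. Under its original hypotheses we find the true limit, a multiple of $\chi^2_1$. We also show that recomputing the nuisance estimate in each jackknife sample restores the $\chi^2_1$ limit when the estimated difference has positive asymptotic variance.

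\vskip.2cm
\noindent{\bf Keywords:} Gini correlation; Jackknife empirical likelihood; Plug-in estimate; $U$-statistics; Wilks' theorem
\end{abstract}

\section{Introduction}

The Gini correlation (\cite{SY87}) pairs the values of one variable with the ranks of another, which suits it to heavy tailed data such as incomes and returns. For $Z=(X,Y)^T$ with continuous marginal distribution functions $F$ and $G$, it has two versions,
\[
\gamma_1=\frac{\cov(X,G(Y))}{\cov(X,F(X))}\quad\text{and}\quad
\gamma_2=\frac{\cov(Y,F(X))}{\cov(Y,G(Y))}.
\]

Owen's empirical likelihood (EL) gives confidence regions without a variance estimate (\cite{Owen88}, \cite{Owen90}). Jing, Yuan and Zhou (\cite{Jing09}) carried it over to $U$-statistics by applying it to jackknife pseudo-values. On this basis Sang, Dang and Zhao (\cite{SDZ}) stated three Wilks' theorems under finite second moments. Their Theorem 2.1 concerns $\gamma_1$, their Theorem 3.1 concerns $\Delta=\gamma_1-\gamma_2$, and their Theorem 4.1 concerns two independent samples. We treat all three. Statements and numbering refer to the arXiv text of \cite{SDZ}.

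The theorem on $\Delta$ is the one they prove in detail, and it calibrates their test of
\begin{equation}\label{test}
H_0:\Delta=0\quad\text{vs}\quad H_a:\Delta\ne0.
\end{equation}
We cannot prove it as stated, because it is false. We give counterexamples, prove the correct limit under the same hypotheses, and prove a chi-square limit for a modified statistic. The other two theorems hold as stated.

The usual proof, followed in \cite{Jing09} and \cite{SDZ}, first shows that zero is interior to the convex hull of the pseudo-values. It then introduces a Lagrange multiplier, bounds it, expands the equation that defines it, and substitutes the result into the likelihood. Hjort, McKeague and Van Keilegom (\cite{HMV09}) approximate the maximum of the dual function instead, and keep the convex hull property as a hypothesis. Peng and Schick (\cite{PS13}) obtain a deterministic bound, which again passes through the convex hull and the multiplier equation. General JEL theorems are given by Li, Xu and Zhou (\cite{LXZ16}), Peng and Tan (\cite{PT18}), and Matsushita and Otsu (\cite{MO21}).

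Here the convex hull and multiplier steps are all replaced by the inequality
\begin{equation}\label{sandwich}
\prod_{i=1}^n e^{t_i}(1-t_i)\ \le\ \cR\ \le\ \prod_{i=1}^n\frac1{1+t_i},
\end{equation}
where $\cR$ is the EL ratio and the $t_i$, assumed small, are the fitted values in the least squares regression of the constant $1$ on the pseudo-values. The two sides agree to second order. One orthogonality calculation then supplies everything needed about the pseudo-values, for one sample or two. The only limit theorems we quote are the law of large numbers, the central limit theorem for i.i.d.\ vectors, and the Slutsky and continuous mapping theorems.

The ingredients have precedents. The weights behind the left side of (\ref{sandwich}) are those of Euclidean likelihood (\cite{Owen01}). The right side is weak duality, and its derivation from the arithmetic--geometric mean inequality appears, for example, in \cite[Appendix A.13]{Gao26}. The closest argument we know is that of Namkoong (\cite{Nam26}), who pairs least squares weights with a convex conjugate bound in an asymptotic analysis of divergence-based EL. Inequality (\ref{sandwich}) is an explicit finite-sample form of that idea. The orthogonality calculation is Hoeffding's (\cite{Hoef48}), and its use with the jackknife is classical (\cite{Arv69}, \cite{Jing09}). For the comparison of constraint values with i.i.d.\ ones in mean square, see \cite{PS13} and \cite{PT18}. Our contribution is the resulting short proof for the Gini statistics, together with the correction.

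Sections 2, 3 and 4 state the results for one correlation, for the equality test and for two samples. Section 5 concludes, and the Appendix contains the proofs.

\section{JEL for the Gini correlation}

Let $Z_1,\dots,Z_n$, $n\ge3$, be independent copies of $Z$. Throughout, the marginals are continuous and $\E X^2+\E Y^2<\infty$. Define the symmetric, square integrable kernels
\[
h_1(z_1,z_2)=\tfrac14(x_1-x_2)\sgn(y_1-y_2),\qquad h_2(z_1,z_2)=\tfrac14|x_1-x_2|,
\]
and let $h_3,h_4$ be $h_1,h_2$ with $x$ and $y$ interchanged. Put $h=(h_1,\dots,h_4)^T$ and $\theta=\E h(Z_1,Z_2)$. Since $\E\sgn(y-Y)=2G(y)-1$, we have $\theta_1=\cov(X,G(Y))$, and similarly for the other coordinates. Thus $\gamma_1=\theta_1/\theta_2$ and $\gamma_2=\theta_3/\theta_4$, with $\theta_2,\theta_4>0$.

The vector $U$-statistic and its pseudo-values are
\[
U=\binom n2^{-1}\sum_{j<l}h(Z_j,Z_l),\qquad W_i=nU-(n-1)U^{(-i)},
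\]
where the superscript $(-i)$ means that $Z_i$ is deleted. Their coordinates are written $U_k$ and $W_{ik}$. The $U^{(-i)}$ average to $U$, and hence so do the $W_i$.

For any $v_1,\dots,v_n\in\mathbb R^d$, let
\[
\cR(v)=\max\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iv_i=0\Big\},
\]
with $\cR(v)=0$ if no weights are feasible. The JEL ratio of \cite{SDZ} for $\gamma_1$ is
\[
R_1(\gamma)=\cR(\hat V(\gamma)),\qquad \hat V_i(\gamma)=\gamma W_{i2}-W_{i1}.
\]
Define
\[
\phi_1(z)=\E[\gamma_1h_2(z,Z)-h_1(z,Z)],\qquad \phi_2(z)=\E[\gamma_2h_4(z,Z)-h_3(z,Z)].
\]
Both $\phi_1(Z)$ and $\phi_2(Z)$ have mean zero. The variance $\sigma^2=\Var\phi_1(Z)$ is the quantity called $\sigma_g^2$ in Theorems 2.1 and 3.1 of \cite{SDZ}.

\begin{theorem}\label{one}
If $\sigma^2>0$, then $-2\log R_1(\gamma_1)\dto\chi^2_1$ as $n\to\infty$.
\end{theorem}

\begin{remark}
The proof involves only $h_1$ and $h_2$, so this theorem needs no moment of $Y$.
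\end{remark}

\section{JEL test for the equality of Gini correlations}

\subsection{JEL with a fixed plug-in estimate}

Let $\hat\gamma_2=U_3/U_4$ and $M_n=(\Delta+\hat\gamma_2)U_2-U_1$. In \cite{SDZ}, $M_n$ is jackknifed with $\hat\gamma_2$ held at its full-sample value; see their equation (15) and the proof of their Lemma 7.4. The resulting ratio is
\[
R(\Delta)=R_1(\Delta+\hat\gamma_2).
\]
Put $\kappa=\theta_2/\theta_4$ and $\tau^2=\Var\{\phi_1(Z)-\kappa\phi_2(Z)\}$.

\begin{theorem}\label{plug}
If $\sigma^2>0$, then at the true value of $\Delta$,
\[
-2\log R(\Delta)\dto\frac{\tau^2}{\sigma^2}\,\chi^2_1\quad\text{as } n\to\infty.
\]
The case $\tau=0$ is included.
\end{theorem}

\begin{remark}
Theorem 3.1 of \cite{SDZ} asserts the limit $\chi^2_1$ under the same hypotheses. That conclusion therefore holds if and only if $\tau^2=\sigma^2$. The error is in their Lemma 7.3, which discards $(\hat\gamma_2-\gamma_2)U_2$ because it is of order $n^{-1/2}$. The term retained there has the same order.
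\end{remark}

\subsection{Performance under independence}

Let $X$ and $Y$ be independent, with common distribution function $F$ and mean $\mu$. Then $\gamma_1=\gamma_2=0$, so $H_0$ in (\ref{test}) holds. Moreover $\kappa=1$ and
\[
\phi_1(z)=-\tfrac14(x-\mu)\{2F(y)-1\},\qquad \phi_2(z)=-\tfrac14(y-\mu)\{2F(x)-1\}.
\]
Each of $\phi_1(Z)$ and $\phi_2(Z)$ has variance $\sigma^2=\Var(X)/48>0$, and their covariance is $\cov(X,F(X))^2/4$. Hence
\[
\frac{\tau^2}{\sigma^2}=2-\frac{24\cov(X,F(X))^2}{\Var X}.
\]
Every row of Table \ref{tab} satisfies the hypotheses of Theorem 3.1 of \cite{SDZ} and contradicts its conclusion. For the uniform distribution $\phi_1=\phi_2$, and the statistic tends to zero in probability. For the Pareto distribution the test rejects too often.

\begin{table}[ht]
\centering
\caption{Limiting level, computed from Theorem \ref{plug}, of the nominal $5\%$ test that refers $-2\log R(0)$ to $\chi^2_1$.}\label{tab}
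\smallskip
\begin{tabular}{l|cc|cc}
\hline\hline
$F$ & $\Var X$ & $\cov(X,F(X))$ & $\tau^2/\sigma^2$ & Level\\
\hline
Uniform on $(0,1)$ & $1/12$ & $1/12$ & $0$ & $0$\\
Standard normal & $1$ & $1/(2\sqrt\pi)$ & $2-6/\pi$ & $<10^{-9}$\\
Standard exponential & $1$ & $1/4$ & $1/2$ & $0.006$\\
Pareto, $1-x^{-3}$ for $x\ge1$ & $3/4$ & $3/20$ & $32/25$ & $0.083$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{JEL with a recomputed estimate}

A remedy is to jackknife the nuisance estimate as well, as Li, Peng and Qi (\cite{LPQ11}) did for ordinary estimating equations; see also \cite{MO21}. Let $\hat\gamma_2^{(-i)}=U_3^{(-i)}/U_4^{(-i)}$, whose denominator is positive almost surely, and set
\[
V_i^*=nM_n-(n-1)\big\{(\Delta+\hat\gamma_2^{(-i)})U_2^{(-i)}-U_1^{(-i)}\big\},\qquad R^*(\Delta)=\cR(V^*).
\]

\begin{theorem}\label{redo}
If $\tau^2>0$, then at the true value of $\Delta$, $-2\log R^*(\Delta)\dto\chi^2_1$ as $n\to\infty$.
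\end{theorem}

The condition is now on $\tau$ rather than $\sigma$. It says that $\hat\Delta=U_1/U_2-U_3/U_4$ is not degenerate: since $\hat\Delta-\Delta=-M_n/U_2$, equation (\ref{mean}) below gives it the asymptotic variance $4\tau^2/\theta_2^2$. Under this condition, rejecting $H_0$ when $-2\log R^*(0)$ exceeds the $1-\alpha$ quantile of $\chi^2_1$ gives a test of limiting level $\alpha$.

\section{JEL for independent data}

Take two independent samples of sizes $n_1$ and $n_2$, each from a distribution as in Section 2, and let $n=n_1+n_2$. A superscript $(s)$ marks a quantity belonging to sample $s$. Let $\delta_k=\gamma_k^{(1)}-\gamma_k^{(2)}$ for $k=1,2$, and define the bilinear map
\[
B(a,b)=\begin{pmatrix}\delta_1a_2b_2-a_1b_2+a_2b_1\\ \delta_2a_4b_4-a_3b_4+a_4b_3\end{pmatrix},\qquad a,b\in\mathbb R^4.
\]
The two-sample kernel of \cite{SDZ} is $B\big(h(z^{(1)}_1,z^{(1)}_2),h(z^{(2)}_1,z^{(2)}_2)\big)$, so its $U$-statistic is $T=B(U^{(1)},U^{(2)})$. Deleting each of the $n$ pooled observations in turn gives
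\[
\tilde V_i=nT-(n-1)T^{(-i)},\qquad R_2(\delta_1,\delta_2)=\cR(\tilde V).
\]
The projections of the kernel are
\[
g^{(1)}(z)=B\big(\E h(z,Z^{(1)}),\theta^{(2)}\big),\qquad g^{(2)}(z)=B\big(\theta^{(1)},\E h(z,Z^{(2)})\big).
\]
Let $\Sigma_s$ be the covariance matrix of $g^{(s)}(Z^{(s)})$.

\begin{theorem}\label{two}
If $\Sigma_1+\Sigma_2$ is positive definite and $n_1/n_2\to r\in(0,\infty)$, then
\[
-2\log R_2(\delta_1,\delta_2)\dto\chi^2_2\quad\text{as } n\to\infty.
\]
\end{theorem}

This contains Theorem 4.1 of \cite{SDZ}, where each of $\Sigma_1$ and $\Sigma_2$ is assumed positive definite.

\section{Conclusion}

Inequality (\ref{sandwich}) reduces each JEL statistic to the squared mean of its pseudo-values, standardized by their second moment. Wilks' theorem holds when that second moment estimates the asymptotic variance of the mean. This is so for one Gini correlation and for two samples. A fixed plug-in estimate changes the variance of the mean but not the limiting second moment, which explains the factor $\tau^2/\sigma^2$. Recomputing the estimate removes the mismatch. We have not determined the limit of $-2\log R^*(\Delta)$ when $\tau=0$, which would require a second order analysis.

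\section{Appendix}

We write $|\cdot|$ for the Euclidean or operator norm. For an array $a_1,\dots,a_n$, let $\bar a$ be its average and $\|a\|_n^2=n^{-1}\sum_i|a_i|^2$. The notation $a_i\approx b_i$ means exactly that $\|a-b\|_n\pto0$. For random matrices $C_n$, the triangle inequality gives
\begin{equation}\label{rule}
a_i\approx b_i,\quad \|b\|_n=O_p(1),\quad C_n\pto C\qquad\Longrightarrow\qquad C_na_i\approx Cb_i.
\end{equation}

\begin{lemma}\label{det}
Let $v_1,\dots,v_n\in\mathbb R^d$ with $S=n^{-1}\sum_iv_iv_i^T$ invertible. Put
\[
t_i=\bar v^TS^{-1}v_i,\qquad Q=n\bar v^TS^{-1}\bar v,\qquad m=\max_i|t_i|.
\]
If $m\le1/2$, then $\cR(v)$ satisfies (\ref{sandwich}), and $|-2\log\cR(v)-Q|\le2mQ$.
\end{lemma}

\noindent\textbf{Proof.}
The definition of $S$ gives $\sum t_iv_i=\sum v_i$. Multiplying by $\bar v^TS^{-1}$ gives $\sum t_i^2=\sum t_i=Q$. Hence the weights $p_i=(1-t_i)/(n-Q)$ are feasible, and
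\[
\cR(v)\ge(1-Q/n)^{-n}\prod(1-t_i)\ge e^Q\prod(1-t_i).
\]
Any feasible weights satisfy $\sum p_i(1+t_i)=1$, so $\prod np_i(1+t_i)\le1$ by the arithmetic--geometric mean inequality. This proves (\ref{sandwich}). Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, the logarithm of each bound in (\ref{sandwich}) is within $\sum|t_i|^3\le mQ$ of $-Q/2$. \done

\begin{lemma}\label{lim}
Let $\xi_1,\dots,\xi_n$ be random vectors whose distributions belong to a fixed finite set of square integrable laws. Suppose that $n^{-1}\sum\xi_i\xi_i^T\pto\Sigma$, a constant positive definite matrix. If $V_i\approx\xi_i$ and $\sqrt n\,\bar V\dto\eta$, then $-2\log\cR(V)\dto\eta^T\Sigma^{-1}\eta$.
\end{lemma}

\noindent\textbf{Proof.}
Take $v=V$ in Lemma \ref{det}. By the Cauchy--Schwarz inequality,
\[
\Big|S-n^{-1}\sum\xi_i\xi_i^T\Big|\le\|V-\xi\|_n\big(\|V-\xi\|_n+2\|\xi\|_n\big)\pto0.
\]
So $S$ is invertible with probability tending to one, and $Q\dto\eta^T\Sigma^{-1}\eta$. For $\epsilon>0$, a union bound gives
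\[
P\big(\max_i|\xi_i|>\epsilon\sqrt n\big)\le\epsilon^{-2}\max_i\E\big[|\xi_i|^2I(|\xi_i|>\epsilon\sqrt n)\big]\to0.
\]
Hence $\max|V_i|\le\max|\xi_i|+\sqrt n\,\|V-\xi\|_n=o_p(\sqrt n)$, and $m\le|S^{-1}\bar V|\max|V_i|\pto0$. \done

\begin{lemma}\label{orth}
Let $w(z)=2\E h(z,Z)-\theta$. Then
\[
W_i\approx w(Z_i)\qquad\text{and}\qquad U=\frac1n\sum_iw(Z_i)+O_p(n^{-1}).
\]
In particular, $U=\theta+O_p(n^{-1/2})$ and $\|W\|_n=O_p(1)$.
\end{lemma}

\noindent\textbf{Proof.}
Put $\psi_{jl}=h(Z_j,Z_l)-\{w(Z_j)+w(Z_l)\}/2$. It has conditional mean zero given $Z_j$, and also given $Z_l$. Two different pairs share at most one observation, and conditioning on it shows that their $\psi$'s are orthogonal. From the definitions,
\[
U-\frac1n\sum_iw(Z_i)=\binom n2^{-1}\sum_{j<l}\psi_{jl},
\]
\[
W_i-w(Z_i)=\frac2{n-1}\sum_{j\ne i}\psi_{ij}-\binom{n-1}2^{-1}\sum_{j<l;\ j,l\ne i}\psi_{jl}.
\]
The mean squares of these expressions are $\E|\psi_{12}|^2$ times $\binom n2^{-1}$ and $\frac4{n-1}+\binom{n-1}2^{-1}$, respectively. Markov's inequality gives the two claims. The last sentence follows because $w(Z)$ is square integrable with mean $\theta$. \done

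\bigskip
\noindent\textbf{Proof of Theorem \ref{one}.}
Since $\gamma_1w_2-w_1=2\phi_1$, Lemma \ref{orth} gives $\hat V_i(\gamma_1)\approx2\phi_1(Z_i)$. The average of the $\hat V_i(\gamma_1)$ is $\gamma_1U_2-U_1$, and by the same lemma
\begin{equation}\label{clt}
\sqrt n\,(\gamma_1U_2-U_1)=\frac2{\sqrt n}\sum_i\phi_1(Z_i)+o_p(1)\dto N(0,4\sigma^2).
\end{equation}
Apply Lemma \ref{lim} with $\xi_i=2\phi_1(Z_i)$ and $\Sigma=4\sigma^2$. \done

\bigskip
\noindent\textbf{Proof of Theorem \ref{plug}.}
Let $V_i=\hat V_i(\Delta+\hat\gamma_2)$. Since $\Delta+\hat\gamma_2\pto\gamma_1$, Lemma \ref{orth} and (\ref{rule}) again give $V_i\approx2\phi_1(Z_i)$. The average is now
\[
\bar V=M_n=(\gamma_1U_2-U_1)-\frac{U_2}{U_4}(\gamma_2U_4-U_3).
\]
By (\ref{clt}), its counterpart for $\gamma_2$, and $U_2/U_4\pto\kappa$,
\begin{equation}\label{mean}
\sqrt n\,M_n=\frac2{\sqrt n}\sum_i\{\phi_1(Z_i)-\kappa\phi_2(Z_i)\}+o_p(1)\dto N(0,4\tau^2).
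\end{equation}
Apply Lemma \ref{lim} with $\xi_i=2\phi_1(Z_i)$ and $\Sigma=4\sigma^2$. \done

\bigskip
\noindent\textbf{Proof of Theorem \ref{redo}.}
Keep $V_i$ from the preceding proof. Neither $V_i\approx2\phi_1(Z_i)$ nor (\ref{mean}) used $\sigma>0$. For $k=2,3$, let $D_{ik}=(U_k/U_4)W_{i4}-W_{ik}$. The definition of $W_i$ gives
\[
\frac{U_k^{(-i)}}{U_4^{(-i)}}-\frac{U_k}{U_4}=\frac{D_{ik}}{(n-1)U_4^{(-i)}}.
\]
Using this first with $k=3$ and then with $k=2$,
\[
V_i^*=V_i-\frac{U_2^{(-i)}}{U_4^{(-i)}}D_{i3}=V_i-\frac{U_2}{U_4}D_{i3}-e_i,
\qquad e_i=\frac{D_{i2}D_{i3}}{nU_4-W_{i4}}.
\]
As $\max|W_i|\le\sqrt n\,\|W\|_n=O_p(\sqrt n)$, the denominators of the $e_i$ are $n\{\theta_4+o_p(1)\}$ uniformly in $i$. Also $\sum|D_{i2}D_{i3}|\le O_p(1)\sum|W_i|^2=O_p(n)$. Thus $\sum|e_i|=O_p(1)$, so that $e_i\approx0$ and $\bar e=O_p(n^{-1})$.

Finally, $\sum D_{i3}=0$, and $D_{i3}\approx2\phi_2(Z_i)$ by (\ref{rule}). Therefore
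\[
V_i^*\approx2\{\phi_1(Z_i)-\kappa\phi_2(Z_i)\},\qquad \bar V^*=M_n+O_p(n^{-1}).
\]
Apply (\ref{mean}) and Lemma \ref{lim} with $\Sigma=4\tau^2$. \done

\bigskip
\noindent\textbf{Proof of Theorem \ref{two}.}
Let $\pi_s=\lim n_s/n\in(0,1)$ and $\Sigma=4\Sigma_1/\pi_1+4\Sigma_2/\pi_2$, which is positive definite. The definition of $\delta_1,\delta_2$ gives $B(\theta^{(1)},\theta^{(2)})=0$. Hence $g^{(s)}(Z^{(s)})$ has mean zero, $B(w^{(1)},\theta^{(2)})=2g^{(1)}$ and $B(\theta^{(1)},w^{(2)})=2g^{(2)}$. By bilinearity and Lemma \ref{orth},
\begin{align*}
T&=B(U^{(1)},\theta^{(2)})+B(\theta^{(1)},U^{(2)})+B(U^{(1)}-\theta^{(1)},U^{(2)}-\theta^{(2)})\\
&=\sum_{s=1}^2\frac2{n_s}\sum_{i=1}^{n_s}g^{(s)}(Z_i^{(s)})+O_p(n^{-1}).
\end{align*}
The samples are independent, so $\sqrt n\,T\dto N(0,\Sigma)$.

Deleting observation $i$ of the first sample subtracts $(W_i^{(1)}-U^{(1)})/(n_1-1)$ from $U^{(1)}$. Hence
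\[
\tilde V_i=T+\frac{n-1}{n_1-1}\big\{B(W_i^{(1)},U^{(2)})-T\big\},\qquad 1\le i\le n_1.
\]
These values average to $T$. Since $T\pto0$ and $U^{(2)}\pto\theta^{(2)}$, Lemma \ref{orth} and (\ref{rule}) give $\tilde V_i\approx2g^{(1)}(Z_i^{(1)})/\pi_1$ within this sample. The second sample is symmetric. So the pooled values average to $T$ and satisfy $\tilde V_i\approx\xi_i$, where the $\xi_i$ list the vectors $2g^{(s)}(Z_j^{(s)})/\pi_s$. By the law of large numbers, $n^{-1}\sum\xi_i\xi_i^T\pto\Sigma$. Lemma \ref{lim} gives the limit $\chi_2^2$. \done

\end{document}
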